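# A Square-Root Law for the Asymptotic Cost of Memory in a Non-monotone Trust Region Method with Scalar Models on Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Yang and Zhou proved global convergence of a non-monotone trust region method whose model Hessian is a multiple of the identity. We determine how its worst-case cost depends on the memory $M$ and the weight $\eta$ of the non-monotone term. On convex functions with a level set of diameter at most $R$, the worst-case number of iterations needed to reach a gradient of norm at most $\tau$ has exact order $\sqrt{1+\eta M}\,R/\tau$ for all sufficiently small $\tau$. We assume a positive acceptance threshold, a safeguard parameter at most $1/3$, and a fixed Hessian bound no smaller than an absolute constant. The constants in this order do not depend on $\eta$, $M$ or $R$. For large $\eta M$, the lower bound holds on an open set of starting points in the plane. Both bounds also hold with the Barzilai–Borwein scalar and with the classical maximum rule. With freely chosen diagonal models, the cost can be linear in $1+\eta M$.

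**Keywords-** *convex optimization, lower bound, non-monotone strategy, simple quadratic model, trust region method*

## I. INTRODUCTION

We study the cost of finding an approximate stationary point of the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

with $f$ of class $C^2$ and minimum value $f^*$. For iterates $x_k$, write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and let

$$N(\tau)=\min\{k:\|g_k\|\le\tau\}.$$

A non-monotone method compares a trial value with a reference value that may exceed $f_k$. Grippo, Lampariello and Lucidi [2] used

$$F_k=\max\{f_j:\ \max(0,k-M)\le j\le k\}. \tag{2}$$

Ahookhosh, Amini and Peyghami [3] moderated this choice with a weight $\eta$:

$$D_k=\eta F_k+(1-\eta)f_k. \tag{3}$$

Such rules are often paired with a scalar Hessian approximation. Raydan [5] combined (2) with the scalar of Barzilai and Borwein [4]. Yang and Zhou [1] combined (3) with the adaptive radius of Sang and Sun [7] and with a scalar computed from function values, which also appears in Dai, Yuan and Yuan [6]. They proved that $\liminf\|g_k\|=0$ and gave no rate.

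Rates are known for related line search methods. Cartis, Sampaio and Toint [9] proved $N(\tau)=O(\tau^{-2})$ for the rule (2), and Grapiglia and Sachs [10] treated a general class of rules. Dai [11] obtained linear convergence under strong convexity. Hager, Phan and Zhang [12] obtained $f_k-f^*=O(1/k)$ under convexity.

The usual analysis of (2) secures one sufficient decrease in each block of $M+1$ iterations. For a convex function with a level set of diameter $R$, this leads to $f_k-f^*=O((M+1)R^2/k)$ and $N(\tau)=O((M+1)R/\tau)$. Slow runs of the Barzilai–Borwein method on quadratics are given in [14, 15], but these do not involve a memory parameter. To our knowledge, the correct dependence on $M$ for scalar models on convex problems has not been determined.

Put $W=1+\eta M$. Under the assumptions stated in Sections II–IV, we prove the following for the method of [1].

- On convex functions, the worst case of $N(\tau)$ has exact order $\sqrt W R/\tau$ for small $\tau$.
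- On convex functions, $f_k-f^*=O(R^2/k)$ with a constant independent of the memory, after $O((M+1)^2\log(M+2))$ iterations.
- If a bound $E$ on $f_0-f^*$ is prescribed instead of $R$, the exact order for small $\tau$ is $WE/\tau^2$, with or without convexity.

The upper bounds use the distance inequality of quasi-Fejér analysis [19] and a passage from values to gradients in the spirit of Nesterov [13]. The new step is to control how far the function values can oscillate within one memory window.

The lower bound places an attracting cycle across a gently sloping valley. Long linear slopes appear in the examples of Drori and Teboulle [17], and oscillation across a valley in those of Asl and Overton [18]. For the Barzilai–Borwein scalar we use the four-point cycle of Burdakov, Dai and Huang [16]. For the scalar of [1] we construct a three-point cycle.

Section II states the method. Section III proves the upper bounds, Section IV proves the lower bounds, and Section V concludes.

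## II. THE NON-MONOTONE TRUST REGION METHOD WITH A SCALAR MODEL

The model is $q_k(d)=f_k+g_k^Td+\frac12\gamma_k\|d\|^2$. Its minimizer on $\|d\|\le\Delta_k$ and the acceptance ratio are

$$d_k=-\min\Big\{\frac1{\gamma_k},\frac{\Delta_k}{\|g_k\|}\Big\}g_k,\qquad \rho_k=\frac{D_k-f(x_k+d_k)}{q_k(0)-q_k(d_k)}. \tag{4}$$

We call $-g_k/\gamma_k$ the *full step*. The next scalar in [1] is obtained from

$$\Phi_k=2(f_k-f_{k+1}+g_{k+1}^Td_k). \tag{5}$$

We also allow the Barzilai–Borwein choice

$$\Phi_k=(g_{k+1}-g_k)^Td_k. \tag{6}$$

**Algorithm 2.1** (Yang and Zhou [1])

**Step 1.** Choose $x_0$, an integer $M\ge0$, $\eta\in[0,1]$, and
$$\Delta_0,\delta,\sigma>0,\qquad \beta,\zeta,\varepsilon\in(0,1),\qquad 0<c_2<1<c_1,\qquad 0<\mu_1<\mu_2<1.$$
Put $\gamma_0=\theta_0=1$ and $k=0$.

**Step 2.** Stop if $g_k=0$. Otherwise obtain $d_k$ and $\rho_k$ from (4).

**Step 3.** If $\rho_k\ge\mu_1$, put $x_{k+1}=x_k+d_k$. In this case $\theta_{k+1}=c_1\theta_k$ when $\rho_k>\mu_2$, and $\theta_{k+1}=\theta_k$ otherwise.

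**Step 4.** If $\rho_k<\mu_1$, take the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $f(x_k+\alpha d_k)\le D_k+\zeta\alpha g_k^Td_k$. Put $x_{k+1}=x_k+\alpha d_k$ and $\theta_{k+1}=c_2\theta_k$.

**Step 5.** Put $\gamma_{k+1}=\Phi_k/\|d_k\|^2$ if $\Phi_k>0$, and $\gamma_{k+1}=2\delta/\|d_k\|^2$ otherwise. If $\gamma_{k+1}\notin(\varepsilon,1/\varepsilon)$, reset it to $\sigma$. Put $\Delta_{k+1}=\theta_{k+1}\|g_{k+1}\|/\gamma_{k+1}$, increase $k$, and return to Step 2.

The statement in [1] permits $\mu_1=0$, but the convergence proof there uses $\mu_1>0$, as we do. We add the endpoint $\eta=1$ to cover the rule (2). Shorter windows and variable weights are also permitted in [1]. Shorter windows and weights $\eta_k\le\eta$ only lower the reference value, so our upper bounds apply to them too.

## III. UPPER BOUNDS

The assumptions are taken from [1].

**(H1)** The level set $\mathcal L=\{x:f(x)\le f_0\}$ has diameter at most $R<\infty$.

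**(H2)** $\|\nabla^2f(x)\|\le L$ for all $x\in\mathcal L$.

The third assumption of [1], boundedness of $\gamma_k$, follows from Step 5. In this section we normalize $f^*=0$ and let $x^*$ be a minimizer.

**Lemma 3.1.** Under (H1) and (H2), Algorithm 2.1 produces $x_{k+1}=x_k-t_kg_k$ with $t_k>0$ and

$$f_{k+1}\le D_k-ct_k\|g_k\|^2\qquad(k\ge0), \tag{7}$$

$$t_-\le t_k\le t_+\qquad(k\ge1). \tag{8}$$

The constants $c\in(0,1)$ and $t_\pm>0$ depend only on $L$ and on the parameters other than $\eta$ and $M$.

**Proof.** We have $\gamma_-\le\gamma_k\le\gamma_+$, where $\gamma_-=\min(\varepsilon,\sigma)$ and $\gamma_+=\max(1/\varepsilon,\sigma)$. Write $d_k=-\bar t_kg_k$. Since $\bar t_k\le1/\gamma_k$, the predicted reduction lies between $\frac12\bar t_k\|g_k\|^2$ and $\bar t_k\|g_k\|^2$. Thus each completed iteration satisfies (7) with $c=\min(\mu_1/2,\zeta)$, and the iterates stay in $\mathcal L$. We may take $t_+=1/\gamma_-$.

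Let $[0,t^*]$ be the largest interval starting at $0$ on which $f(x_k-tg_k)\le f_k$. Then $0<t^*<\infty$, and (H2) gives

$$f_k-f(x_k-tg_k)\ge t(1-Lt/2)\|g_k\|^2\qquad(0\le t\le t^*).$$

The left side vanishes at $t^*$, so $t^*\ge2/L$. As $D_k\ge f_k$, we get $\rho_k\ge\mu_1$ whenever $\bar t_k\le2(1-\mu_1)/L$. Likewise, the test in Step 4 holds whenever $\alpha\bar t_k\le2(1-\zeta)/L$, so the line search terminates.

For $k\ge1$ we have $\bar t_k=\min(1,\theta_k)/\gamma_k$. Hence $\theta_k$ can be reduced only when $\theta_k>2(1-\mu_1)\gamma_-/L$. Since $\theta_1\ge c_2$, it follows that

$$\theta_k\ge\theta_-:=c_2\min\{1,\,2(1-\mu_1)\gamma_-/L\}.$$

Therefore (8) holds with $t_-=\min\{\theta_-/\gamma_+,\,2\beta(1-\zeta)/L\}$. ∎

The rest of this section applies to **every** sequence $x_{k+1}=x_k-t_kg_k$ with $t_k>0$ that satisfies (7) and (8), under (H1) and (H2). A sequence that stops at a stationary point is extended as a constant sequence. By (7), $F_k$ is nonincreasing. Put

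$$\omega=\frac{ct_-\tau^2}{W},\qquad X=\sqrt{\frac Wc}\,\frac{R}{t_-\tau},\qquad\text{so that}\qquad \omega=\frac{R^2}{t_-X^2}. \tag{9}$$

**Lemma 3.2.** For every $k\ge1$, we have $N(\tau)\le k+F_k/\omega$. In particular,

$$N(\tau)\le1+\frac{W(f_0-f^*)}{ct_-\tau^2}. \tag{10}$$

**Proof.** Assume $k<N(\tau)$. We claim that

$$f_j\le F_k-(j-k)\omega\qquad\text{for }\max(0,k-M)\le j\le N(\tau).$$

This is clear for $j\le k$. Suppose it holds up to an index $j$ with $k\le j<N(\tau)$. Then $F_j\le F_k-(j-M-k)\omega$, and (7) gives

$$f_{j+1}\le F_k-(j-k)\omega+\eta M\omega-W\omega=F_k-(j+1-k)\omega .$$

This proves the claim. The lemma follows from $f_j\ge0$ and $F_1\le f_0$. ∎

For convex $f$ we will use $f_0\le LR^2/2$ and the following inequality, valid for every point $z$:

$$\|x_{j+1}-z\|^2\le\|x_j-z\|^2-2t_j\big(f_j-f(z)\big)+t_j^2\|g_j\|^2. \tag{11}$$

The next lemma shows that a fall in the function value cannot be entirely undone within one window.

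**Lemma 3.3.** Let $f$ be convex, and put $C_0=(1+Lt_+)^2(2+1/c)\,t_+/(ct_-)$. For $k\ge1$,

$$F_k-f_{k+1}\le C_0(M+1)(F_k-F_{k+M+1}). \tag{12}$$

**Proof.** Among the indices $k+1,\dots,k+M+1$, let $u$ have the largest function value and $v$ the smallest. Put

$$a=F_k-f_u=F_k-F_{k+M+1},\qquad A=F_k-f_v\ge F_k-f_{k+1}.$$

By (7), $ct_{u-1}\|g_{u-1}\|^2\le a$. The set $\mathcal L$ is convex, so (H2) gives $\|g_u\|\le(1+Lt_+)\|g_{u-1}\|$. Hence

$$\|g_u\|^2\le(1+Lt_+)^2a/(ct_-).$$

Apply (11) with $z=x_{\min(u,v)}$ for $\min(u,v)\le j<\max(u,v)$. There are at most $M$ such indices. Each satisfies $f(z)-f_j\le A$ and $ct_j\|g_j\|^2\le A$. Therefore

$$\|x_u-x_v\|^2\le Mt_+(2+1/c)A.$$

Convexity now gives

$$A-a=f_u-f_v\le\|g_u\|\,\|x_u-x_v\|\le\sqrt{C_0MaA}\le\tfrac12A+\tfrac12C_0Ma.$$

So $A\le(2+C_0M)a$. Since $C_0\ge2$, this proves (12). ∎

**Theorem 3.4.** Let $f$ be convex, and put

$$K=C_0\Big(1+\frac{t_+}{2ct_-}\Big)(M+1)^2,\qquad k_0=\lceil K\log(1+KLt_-)\rceil .$$

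Then

$$f_k-f^*\le\frac{R^2}{t_-(k-k_0)}\qquad(k>k_0), \tag{13}$$

and, for every $\tau>0$,

$$N(\tau)\le\sqrt{\frac Wc}\,\frac R{t_-\tau}+K\log(1+KLt_-X)+3. \tag{14}$$

**Proof.** Let $p\ge1$. Summing (12) gives

$$\sum_{k\ge p}(F_k-f_{k+1})\le C_0(M+1)^2F_p .$$

Summing (11) with $z=x^*$ and using (7) gives

$$2t_-\sum_{k\ge p}f_k\le R^2+\frac{t_+}c\sum_{k\ge p}(F_k-f_{k+1}).$$

Put $Q=R^2/(2t_-)$ and $S_p=\sum_{k\ge p}F_k$. Writing $F_k=f_{k+1}+(F_k-f_{k+1})$, we obtain

$$S_p\le Q+KF_p=Q+K(S_p-S_{p+1}).$$

Thus $S_{p+1}-Q\le(1-1/K)(S_p-Q)$. Also $S_1-Q\le Kf_0\le KLt_-Q$. It follows that

$$S_p\le Q\big(1+KLt_-e^{-(p-1)/K}\big). \tag{15}$$

For $p=k_0+1$, this gives $(k-k_0)F_k\le S_p\le2Q$, which proves (13).

Now take $p=1+\lceil K\log(1+KLt_-X)\rceil$ and write $N=N(\tau)$. If $N\le p$, then (14) holds. Otherwise Lemma 3.2 gives $F_k\ge\omega(N-k)$, and (15) yields

$$\tfrac12\omega(N-p)^2\le S_p\le Q(1+1/X).$$

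By (9), $(N-p)^2\le X^2+X$. Hence $N\le p+X+\frac12$, which proves (14). ∎

The remainder in (14) depends on the cap $t_+$. When $\eta<1$, as required in [1], the square-root order does not need any cap.

**Theorem 3.5.** Let $f$ be convex and $\eta<1$, and drop the bound $t_k\le t_+$ from (8). Then $N(\tau)\le6X+C$, where $C$ depends only on $M$, $\eta$, $c$ and $Lt_-$.

**Proof.** Throughout, $C$ denotes a constant with the stated dependence, which may change from line to line. Put $e_k=F_k-f_{k+1}\ge ct_k\|g_k\|^2$. For $j\ge k$, (7) gives

$$F_k-f_{j+1}\ge(1-\eta)(F_k-f_j)+ct_j\|g_j\|^2. \tag{16}$$

Iterating, we find $F_k-F_{k+M+1}\ge(1-\eta)^Me_k$. Hence

$$\sum_{k\ge p}e_k\le CF_p. \tag{17}$$

Fix $0<a<f_0$ and put $\kappa=R^2/(t_-a)$, so that $\kappa\ge2/(Lt_-)$. We estimate the number $n(a)$ of indices $k\ge1$ with $a<F_k\le2a$.

*A rough count.* For such a $k$, choose $j\ge k$ with $f_{j+1}=F_{k+M+1}$. If $f_j\le a/2$, the first term on the right of (16) is at least $(1-\eta)a/2$. Otherwise convexity gives $\|g_j\|\ge f_j/R>a/(2R)$, and the second term is at least $ca/(4\kappa)$. In both cases $F_k-F_{k+M+1}\ge a/(C\kappa)$. So a subinterval of $(a,2a]$ of length $H$ contains $F_k$ for at most $C(1+\kappa H/a)$ indices.

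*Choice of a scale.* Let $J\ge1$ be an integer. For each $i=1,\dots,J$, divide $(a,2a]$ into $2^i$ intervals of length $H=2^{-i}a$. Call an interval *bad* if it contains some $F_k$, $k\ge1$, with $e_k>cH/4$.

Over all $i$, the intervals made bad by one index $k$ have total length at most $8e_k/c$. By (17), there is therefore an $i$ whose bad intervals have total length at most $Ca/J$. Fix this $i$. By the rough count, its bad intervals account for at most $C(2^J+\kappa/J)$ indices.

*The other intervals.* Let $(s,s+H]$ be an interval that is not bad, and suppose it contains $F_k$ exactly for the positive indices $p\le k\le p'$. For $p<k\le p'$,

$$f_k=F_{k-1}-e_{k-1}>s-H/4,\qquad t_k\|g_k\|^2\le H/4.$$

Put $z=x_{p+1}+(2H/a)(x^*-x_{p+1})$. By convexity,

$$f(z)\le(1-2H/a)(s+H)\le s-H.$$

By (11), each of these $p'-p$ steps reduces the squared distance to $z$ by at least $t_-H$. This squared distance starts at no more than $(2HR/a)^2$, so $p'-p\le4\kappa H/a$.

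Adding the two counts gives $n(a)\le4\kappa+C(2^J+\kappa/J)$. Fixing $J$ large enough, we obtain

$$n(a)\le4.1\,\kappa+C. \tag{18}$$

Finally, put $a_0=3R^2/(t_-X)$, for which $\kappa=X/3$. Sum (18) over the values $a=a_0,2a_0,4a_0,\dots$ below $f_0$. There are at most $C\log(2+X)$ of them. Hence $F_k\le a_0$ for some $k$ with

$$1\le k\le 8.2X/3+C\log(2+X).$$

Lemma 3.2 does not use $t_+$, and it gives $N(\tau)\le k+a_0/\omega=k+3X$. Since $8.2/3+3<6$, the theorem follows. ∎

## IV. LOWER BOUNDS

All examples are functions of $x=(\xi,y)\in\mathbb R^2$. Define

$$\Omega(y)=\begin{cases}0,&y\le0,\\ \frac12(3y^3-3y^4+y^5),&0\le y\le1,\\ \frac12y^2,&y\ge1.\end{cases}$$

This function is $C^2$ with bounded second derivative. It is convex because $\Omega''(y)=y(9-18y+10y^2)\ge0$ on $[0,1]$. For a slope $0<b\le1$ and a length $\ell\ge2$, put

$$f(\xi,y)=h(\xi)+\psi(y),\qquad \psi(y)=by+\Omega(y)+\Omega(-y-\ell). \tag{19}$$

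Thus $f=h(\xi)+by$ on the strip $-\ell\le y\le0$.

**Lemma 4.1.** Let $h\ge0$ be a fixed convex $C^2$ function with at least quadratic growth. Let $x_0$ range over a fixed bounded subset of $\{y\ge0\}$. As $\ell\to\infty$, the level set has diameter at most $\ell+O(\sqrt\ell)$, and $f_0-f^*\le b\ell+O(1)$.

**Proof.** We have $f_0=O(1)$. For $y\ge-\ell-1$, we have $\psi(y)\ge-b\ell-1$. For $w\ge1$,

$$\psi(-\ell-w)=-b\ell-bw+\tfrac12w^2\ge-b\ell-\tfrac12 .$$

So $f^*\ge-b\ell-1$. On the level set, $h(\xi)\le\ell+O(1)$ and $\psi(y)\le O(1)$. Hence $|\xi|=O(\sqrt\ell)$ and $-\ell-O(\sqrt\ell)\le y\le O(1)$. ∎

We now choose the cross-section $h$. Let

$$h_1(\xi)=\tfrac12(\xi-1)^2,\qquad h_2(\xi)=\begin{cases}2\xi&\text{for rule (5)},\\ \frac12(\xi+1)^2&\text{for rule (6)}.\end{cases}$$

Fix a smooth convex function $\chi$ with $\chi(s)=|s|$ for $|s|\ge1/4$, and put

$$h=\tfrac12\big(h_1+h_2+\chi(h_1-h_2)\big). \tag{20}$$

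Then $h\ge\max(h_1,h_2)\ge h_1$, and $h=\max(h_1,h_2)$ wherever $|h_1-h_2|\ge1/4$. With the derivatives of $\chi$ evaluated at $h_1-h_2$,

$$h''=\tfrac12(1+\chi')h_1''+\tfrac12(1-\chi')h_2''+\tfrac12\chi''\cdot(h_1'-h_2')^2 .$$

Since $|\chi'|\le1$ and the last term has compact support, $h''$ is nonnegative and bounded. Hence (19) is convex, and its Hessian is bounded by an absolute constant $L_0\ge2$.

The term $by$ contributes nothing to (5) or (6). Therefore a full step within the strip, with no fallback or reset in Step 5, acts on $(\xi,\gamma)$ by the map

$$T_b(\xi,\gamma)=(\xi^+,\gamma^+),\qquad \xi^+=\xi-\frac{h'(\xi)}\gamma,\qquad \gamma^+=\frac{\gamma^2\,\Phi(\xi,\xi^+)}{h'(\xi)^2+b^2}. \tag{21}$$

Here $\Phi(\xi,\xi^+)$ is (5) or (6), evaluated for the one-variable function $h$.

**Lemma 4.2.** For each of the two rules, there are $\xi^*\in(-1,1)$, a neighborhood $V$ of $(\xi^*,1)$ and $b_0\in(0,1]$ with the following property. If $0\le b\le b_0$, every point of every forward orbit of $T_b$ starting in $V$ satisfies

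$$\tfrac12<\gamma<3,\qquad \tfrac12<|h'(\xi)|<3,\qquad 0\le h(\xi)<3. \tag{22}$$

**Proof.** We first exhibit an attracting cycle of $T_0$. At all cycle points below, $|h_1-h_2|>1/4$, so $h$ equals $h_1$ or $h_2$ nearby.

*Rule (5).* At $\xi=0,1,-1$, the values of $h$ are $\frac12,2,2$ and those of $h'$ are $-1,2,-2$. Substitution in (21) gives the cycle

$$(0,1)\to(1,1)\to(-1,2)\to(0,1).$$

Take $\xi^*=0$. For a nearby orbit, both ends of the third step lie where $h=h_1$, so that step returns $\gamma=1$ exactly. The return map therefore has the form $(\xi,\gamma)\mapsto(P(\xi,\gamma),1)$.

Start from $(\xi,1)$ with $\xi$ near $0$. The first step lands exactly at $1$. The second lands at $1-v$, where $v$ depends smoothly on $\xi$ and $v(0)=2$. The scalar there is

$$\frac{2(2-v^2/2+v^2)}{v^2}=\frac{4+v^2}{v^2}.$$

The third step gives

$$P(\xi,1)=1-v+\frac{v^3}{4+v^2}=\frac{(v-2)^2}{4+v^2}.$$

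Thus $\partial_\xi P(0,1)=0$, and both eigenvalues of the linearized return map vanish.

*Rule (6).* Start from $(1-u,1)$ with $u$ near $\sqrt5-1$. Two steps give

$$(1-u,\,1)\to\Big(1,\frac{2+u}u\Big)\to\Big(-1+\frac4{2+u},\,1\Big).$$

The next two steps follow the mirror-image formulas. The map $u\mapsto4/(2+u)$ fixes $\sqrt5-1$, so we obtain a four-point cycle through $\xi^*=2-\sqrt5$. Up to scaling, it is the cycle of [16]. Again the return map has second component identically $1$. Its eigenvalues are $0$ and $16/(1+\sqrt5)^4<1$.

In both cases let $r$ be the period. There is a norm in which the derivative of $T_0^r$ at $(\xi^*,1)$ has norm below one. Every sufficiently small closed ball $V$ about this point, in this norm, is then mapped into its own interior. By compactness and continuity, the same holds for $T_b^r$ when $b$ is small enough.

On both cycles,

$$1\le\gamma\le(3+\sqrt5)/2<3,\qquad 1\le|h'|\le2,\qquad h\le2 .$$

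Choosing first $V$ and then $b_0$ small gives (22) for the first $r$ points of each orbit. Invariance of $V$ under $T_b^r$ gives it for all later points. ∎

**Theorem 4.3.** There are absolute constants $L_0$ and $W_0$ with the following property. Fix any parameters of Algorithm 2.1 with $\varepsilon\le1/3$ and $\eta M\ge W_0$, and use either (5) or (6). Then there is $\tau_0>0$ such that, whenever $R>0$ and $0<\tau\le\tau_0\min(1,R)$, there are a convex $C^2$ function on $\mathbb R^2$ with $\|\nabla^2f\|\le L_0$ and a nonempty open set of starting points for which (H1) holds and

$$f_0-f^*\le\frac{14R\tau}{\sqrt{\eta M}},\qquad N(\tau)>\frac{\sqrt{\eta M}\,R}{56\,\tau}. \tag{23}$$

**Proof.** Put $W_0=49/b_0^2$, using the smaller $b_0$ of the two rules. In (19) and (20), take

$$b=\frac7{\sqrt{\eta M}},\qquad \ell=\frac R{4\tau}.$$

We first follow the algorithm on this function, assuming that $\Delta_0$ admits the first full step. We rescale at the end.

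*The first iteration.* The function $\xi-h'(\xi)$ equals $1$ at $-1$ and $-1$ at $1$, so it takes the value $\xi^*$ in between. Choose an open interval $U\subset(-1,1)$ on which $(\xi-h'(\xi),1)$ stays in a compact subset of the interior of $V$.

Let $x_0\in U\times(Y,2Y)$ with $Y\ge1$. Since $\gamma_0=1$, the full step gives

$$x_1=(\xi_0-h'(\xi_0),\,-b).$$

Each of $2(f_0-f_1)$, $\|d_0\|^2$ and $\Phi_0$ equals $y_0^2+O(y_0)$, uniformly in $\xi_0$, $b$ and $\ell$. Thus $\rho_0\to1$ and $\Phi_0/\|d_0\|^2\to1$ uniformly as $Y\to\infty$. Fix $Y$, independently of $\ell$, so large that

$$\rho_0>\mu_2,\qquad(\xi_1,\gamma_1)\in V,\qquad\eta Y^2\ge32 .$$

*The later iterations.* Let $\bar k=\lfloor\ell/(2b)\rfloor$. We show by induction that, for $1\le k\le\bar k$, all iterations before $k$ take the full step with ratio above $\mu_2$, and

$$(\xi_k,\gamma_k)=T_b^{k-1}(\xi_1,\gamma_1),\qquad-2bk\le y_k<0 .$$

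This holds for $k=1$. Suppose it holds up to some $k<\bar k$. Then $\theta_k\ge1$, so $d_k$ is the full step. By (22), this step lowers $y$ by an amount between $b/3$ and $2b$, and the trial point stays in the strip. Also by (22),

$$f(x_k+d_k)\le f_k+3,\qquad q_k(0)-q_k(d_k)=\frac{h'(\xi_k)^2+b^2}{2\gamma_k}\le10 .$$

If $k\le M$, the window contains $f_0$, so

$$F_k-f_k\ge Y^2/2-3.$$

If $k>M$, then

$$F_k-f_k\ge f_{k-M}-f_k\ge Mb^2/3-3.$$

Since $\eta Y^2\ge32$, $\eta Mb^2=49$ and $\eta\le1$, both cases give $\eta(F_k-f_k)\ge13$. Hence

$$D_k-f(x_k+d_k)\ge13-3=10,$$

and $\rho_k\ge1>\mu_2$. The new scalar given by (21) lies in $(1/2,3)\subset(\varepsilon,1/\varepsilon)$, so Step 5 uses neither the fallback nor the reset. This completes the induction.

It follows that $\|g_k\|>1/2$ for $0\le k\le\bar k$, so $N(1/2)>\ell/(2b)$.

*Rescaling.* If $\tau_0$ is small, then $\ell$ is large, and Lemma 4.1 bounds the diameter by $2\ell$ and the initial gap by $2b\ell$. Replace $f$ by $4\tau^2f(x/(2\tau))$ and $x_0$ by $2\tau x_0$. Full steps and gradients are multiplied by $2\tau$, while the Hessian bound, $\gamma_k$ and $\rho_k$ are unchanged. For small $\tau_0$, the first full step is shorter than $\Delta_0$, so the run above is the actual run.

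The new diameter is at most $4\tau\ell=R$. The new gap is at most $8\tau^2b\ell=14R\tau/\sqrt{\eta M}$. Finally,

$$N(\tau)>\frac{\ell}{2b}=\frac{\sqrt{\eta M}\,R}{56\tau}.\qquad∎$$

The slow part of this run uses no line search, radius restriction or safeguard. With rule (6) and $\eta=1$, it is therefore also a run of the Barzilai–Borwein method with the line search of [2], as used in [5]. This requires a unit first step, a safeguard that leaves scalars in $(1/2,3)$ unchanged, and an Armijo constant below $1/2$. Indeed, we may choose $\mu_2$ to be at least twice that constant.

**Corollary 4.4.** Fix $L\ge L_0$ and the parameters of Algorithm 2.1, with $\varepsilon\le1/3$. Consider problems in any dimension that satisfy (H2) and have a bounded level set.

(i) The supremum of $N(\tau)$ over convex problems with level set diameter at most $R$ is

$$\Theta\big(\sqrt{1+\eta M}\;R/\tau\big).$$

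(ii) The supremum of $N(\tau)$ over problems with $f_0-f^*\le E$, with or without convexity, is

$$\Theta\big((1+\eta M)\,E/\tau^2\big).$$

Both statements hold for all sufficiently small $\tau$. The threshold for $\tau$ may depend on all the data, but the implied constants do not depend on $\eta$, $M$, $R$ or $E$.

**Proof.** The upper bounds are (14) and (10).

If $\eta M\ge W_0$, Theorem 4.3 gives the lower bound in (i). Taking $R=E\sqrt{\eta M}/(14\tau)$ in that theorem gives $N(\tau)>\eta ME/(784\tau^2)$, which proves (ii).

If $\eta M<W_0$, then $W$ is bounded by an absolute constant. Use (19) with $h(\xi)=\xi^2$, $b=1$ and $x_0=0$, rescaled as above. The gradient is $(0,2\tau)$ until the iterates have moved a distance $2\tau\ell$, and each step has length at most $2\tau t_+$. So $N(\tau)>\ell/t_+$. For large $\ell$, the diameter is at most $4\tau\ell$ and the gap is at most $8\tau^2\ell$. Take $\ell=R/(4\tau)$ for (i) and $\ell=E/(8\tau^2)$ for (ii). ∎

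Simple-model methods have also been built on diagonal matrices [8]. The last result shows that eigenvalue bounds alone cannot extend the square-root law to such models.

**Proposition 4.5.** Let $W\ge3$. In Algorithm 2.1, replace $\gamma_kI$ by a matrix $B_k$, with $B_0=I$ and $\Delta_k=\theta_k\|g_k\|\|B_k^{-1}\|$ for $k\ge1$. For each $R>0$ and all sufficiently small $\tau$, there are a convex problem in the plane satisfying (H1) and (H2) with $L=L_0$, and diagonal matrices $B_k$ with diagonal entries in $[1/2,3/2]$, such that

$$N(\tau)>\frac{WR}{16\tau}.$$

**Proof.** Use (19) with $h(\xi)=\xi^2$, $b=1$ and $x_0=(1,Y)$. Put $w=3/W\le1$. The first full step gives $x_1=(-1,-1)$. For large $Y$, we have $\rho_0>\mu_2$ and $f_0-f_1\ge Mw$.

While in the strip, we prescribe $d_k=-(2\xi_k,w)$. Then $\xi_k$ alternates between $\pm1$, and $g_k=(2\xi_k,1)$. Rotate the coordinates to the basis $(1,\pm1)/\sqrt2$. In this basis, $B_kd_k=-g_k$ holds for the diagonal matrix with entries $(2\xi_k\pm1)/(2\xi_k\pm w)$. These entries are $3/(2+w)$ and $1/(2-w)$, which lie in $[1/2,3/2]$.

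Each such step lowers $f$ by $w$, so $F_k-f_k\ge Mw$ and $D_k-f_{k+1}\ge Ww=3$. The predicted reduction is $(4+w)/2<3$. Thus $\rho_k>1$, $\theta_k\ge1$, and the radius admits every prescribed step.

Since $\|g_k\|=\sqrt5$ along this part of the run, $N(1/2)>(\ell-1)/w\ge W\ell/4$ for $\ell\ge4$. Rescale as in Theorem 4.3, with $\ell=R/(4\tau)$. ∎

## V. CONCLUSIONS

Under the parameter conditions of Corollary 4.4, the convergence theorem of Yang and Zhou can be strengthened to iteration bounds whose orders in the tolerance, the memory and the weight cannot be improved as the tolerance tends to zero. On convex problems with a given level set diameter, memory costs a factor $\sqrt{1+\eta M}$. In the worst-case example, a gradual descent along a valley is enough for the non-monotone test to keep accepting a stable oscillation across it.

The constants depend on the remaining parameters, including the safeguard. We have not shown that the factor $(M+1)^2$ in the remainder of (14) is optimal. Nor have we determined the sharp dependence on $M$ when the level set diameter is replaced by the initial distance to a minimizer.
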